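\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Vb}{\overline V}
\newcommand{\Am}{A_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\blacksquare$\par}

\begin{document}

\title{A Short Analysis of Decentralized Equilibrium Learning
with Aggregate Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an aggregative Markov game, an agent who observes the aggregate of the other
actions can evaluate the immediate reward of each of its own actions. Huang, Mu,
Chen and Jia built a stage-based V-learning algorithm on this feedback and proved
that it learns an $\epsilon$-approximate coarse correlated equilibrium in
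$O(S\Am T^5\iota/\epsilon^2)$ episodes, where $\iota$ is a logarithmic factor.
We give a short, self-contained proof of their theorem, with the algorithm, the
bonus and the logarithm unchanged. The proof needs neither a pseudo-regret bound
nor pessimistic value estimates. One pathwise inequality with two random terms
justifies the bonus, and one recursion compares the optimistic estimates with the
true value of the output policy. The same two arguments prove their theorem on
correlated equilibria.
\end{abstract}

\section{Introduction}

Markov games~\cite{shapley} describe agents whose joint actions determine both
their rewards and the next state. V-learning~\cite{bai} lets each agent learn
separately, by running a bandit algorithm at every state against optimistic
estimates of future reward. In general-sum games it finds a coarse correlated
equilibrium (CCE) at a cost governed by the largest individual action
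set~\cite{jin,song,maobasar}. Mao et al.~\cite{mao} simplified the method and its
analysis by using the stages of~\cite{zhang}.

Huang, Mu and Chen~\cite{earlier} adapted the stage lengths to an observed
aggregate of the actions. Huang, Mu, Chen and Jia~\cite{source} then used the
aggregate inside the bandit algorithm as well. Their main
result~\cite[Theorem~III.5]{source} is a sample complexity bound for CCE. It does
not follow from the earlier bounds, because the learner is different and its
smaller, data-dependent bonus must be justified with the stated constants.

The only proof of this result that we know is the original one. It follows the
plan of~\cite{mao}, the simplest earlier analysis known to us, and that plan has
two detours. First, it converts realized losses into conditional means to obtain a
pseudo-regret bound, and then converts them back, since the algorithm stores
realized returns. Second, like~\cite{jin,earlier}, it constructs pessimistic
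estimates that the algorithm never uses and proves by a separate induction that
they are lower bounds. This paper removes both detours.
\begin{itemize}
\item We bound the realized loss directly and collect all importance-weighted
terms in one variable. The bonus then follows from two tail bounds, where
\cite{source} uses four and an intermediate regret theorem.
\item We run the error recursion on the positive part of the difference between
the optimistic estimate and the true value of the output policy. No pessimistic
estimates appear. Charging errors to visit numbers handles the initial stages and
all later ones in a single sum.
\item We obtain the result for correlated equilibria
(CE)~\cite[Theorem~IV.2]{source} by letting the comparison action vary in the same
inequality. This replaces a separate swap-regret analysis over random
subsequences.
\end{itemize}

The individual tools are known; the contribution is the shorter route through
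them. The potential calculation is that of optimistic exponential
weights~\cite{rakhlin}. The exponential moment bound for implicit
exploration~\cite{kocak}, including its weighted form, is due to Neu~\cite{neu},
who also works with realized losses. Huang and Pan~\cite{huangpan} use such
martingales for swap regret. Optimism and the recursion with factor $1+1/T$ come
from~\cite{qlearning,zhang,bai,mao}. Comparing an optimistic estimate directly with
the value of a \emph{training} policy is usual in regret
analysis~\cite{qlearning,liu}; here it is done for the output policy. We prove
everything we use except textbook inequalities. The stand-alone regret bounds of
\cite{source} and its comparisons between bonuses are not needed, and we do not
revisit them.

Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:cce} and~\ref{sec:ce}
state the algorithms and results for CCE and CE, and Section~\ref{sec:end}
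concludes. The appendices contain the complete proofs.

\section{Preliminaries}\label{sec:prelim}

\head{Markov game.}
There are $N$ agents, and an episode has $T$ steps. Its first state is drawn from a
fixed distribution $\rho$. Each step has at most $S$ states, and each agent has at
most $\Am$ actions in any state. The step, the state and the joint action determine
a reward in $[0,1]$ for each agent and the law of the next state.

\head{Aggregate feedback.}
Agent $i$ knows its reward function, which has the form $r_i^t(s,a_i,d_{-i})$ for
an aggregate $d_{-i}$ of the other agents' actions. After each step it sees the
next state and a public aggregate, from which it recovers $d_{-i}$. Training lasts
$K$ episodes. Given the past, the agents randomize independently.

\head{Equilibria.}
A correlated policy may use the history and shared randomness. A \emph{deviation}
replaces one agent's part by any history-dependent policy that has no access to the
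shared randomness. A \emph{strategy modification} instead applies a map $\phi$,
depending on the step and the state, to the agent's recommended action.

\begin{definition}
The CCE gap of a correlated policy is the largest gain in expected total reward
that one agent can obtain by a deviation. The CE gap is the largest gain from a
strategy modification. The policy is an $\epsilon$-approximate CCE or CE if the
corresponding gap is at most $\epsilon$.
\end{definition}

Expectations include the draw from $\rho$. A fixed initial state, the case written
out in~\cite{source}, corresponds to a point mass.

\section{CCE Learning with Aggregate Feedback}\label{sec:cce}

\subsection{Algorithm Description}

We restate Algorithms~1--3 of~\cite{source}. Fix an agent and omit its index. Given
$p\in(0,1)$, put $\iota=\log(16NS\Am TK/p)$. At a step-state pair $(t,s)$ where the
agent has $A$ actions, write
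\[
H=T-t+1,\qquad F=1/H,\qquad G=1-F,\qquad
D=2F^2+4AG^2,\qquad C_A=\log A+\iota/4 .
\]
The agent keeps an estimate $\Vb_t(s)\in[0,H]$, initially $H$, with $\Vb_{T+1}=0$.
Let $\Vb_t^k$ be the estimate at the start of episode $k$. Let $s_t^k$ and $r_t^k$
be the state and the agent's reward at step $t$ of that episode.

\head{Stages.}
The episodes that visit $(t,s)$ are divided into consecutive sets called stages,
with planned lengths
\begin{equation}\label{eq:stages}
n_1=T,\qquad
n_{j+1}=\max\bigl\{n_j+1,\ \lfloor\lambda_j(1+1/T)n_j\rfloor\bigr\},\qquad
\frac{T+1/2}{T+1}\le\lambda_j\le1 .
\end{equation}
The coefficient $\lambda_j$ is computed from the public aggregates of stage $j$ and
is common to all agents. Its formula will not matter.

\head{Policy learning.}
A stage of planned length $n$ uses
\[
\eta=\min\bigl\{H,\sqrt{C_A/(nD)}\bigr\},\qquad \beta=2\eta G .
\]
It starts with $\mathcal E=0$ and with vectors $Z\equiv0$ and $M\equiv F/2$ indexed
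by actions. At each visit the agent draws its action $I$ from
$\pi\propto e^{-\eta(Z+M)}$. After seeing $d_{-i}$ and the next state $s'$, it
computes
\[
f(\cdot)=\frac{1-r_i^t(s,\cdot,d_{-i})}{H}\in[0,F]^A,\qquad
g=\frac{H-1-\Vb_{t+1}(s')}{H}\in[0,G],\qquad
x=\frac{g}{\pi(I)+\beta}.
\]
It adds $z=f+x\mathbf 1_I$ to $Z$, where $\mathbf 1_I$ is the unit vector at $I$,
and adds $\|f-M\|_\infty^2$ to $\mathcal E$. The forecast $M$ then becomes the mean
of the vectors $f$ seen so far in the stage, so $M\in[0,F]^A$ always.

\head{Value learning.}
Put $Y^l=r_t^l+\Vb_{t+1}^l(s_{t+1}^l)$. When a stage $B$ of length $n$ is
completed, the agent sets
\begin{equation}\label{eq:update}
\Vb_t(s)\gets\min\Bigl\{H,\ \frac1n\sum_{l\in B}Y^l+b_B\Bigr\},\qquad
b_B=H\min\{1,R/n\}.
\end{equation}
Here $R=\sqrt{2n\iota}$ if $A=1$, and otherwise
\begin{equation}\label{eq:R}
R=\frac{C_A}{\eta}+2\eta\mathcal E+4\eta AG^2n+\iota
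+\Bigl(1+\frac F2\Bigr)\sqrt{2n\iota}.
\end{equation}

\head{Output policy.}
Let $B_t^k(s)$ be the last stage at $(t,s)$ completed before episode $k$. The
output policy $\bar\pi$ holds a shared index $k$, initially uniform on
$\{1,\dots,K\}$. We say that it is at \emph{position} $(t,s,k)$ when it reaches
state $s$ at step $t$ holding $k$. It then replaces $k$ by a uniform element $l$ of
$B_t^k(s)$, and the agents independently play the distributions they used at
$(t,s)$ in episode $l$. If $B_t^k(s)$ does not exist, they play uniformly for the
rest of the episode.

\subsection{Theoretical Results}

\subsubsection{Stage-wise Individual Gap}
For a fixed step $t$, let $\E_l$ denote expectation given the whole training
history just before the agents randomize at step $t$ of episode $l$. Let $I^l$ be
the agent's action there, and put $Q^l(a)=\E_l[Y^l\mid I^l=a]$.

\begin{lemma}[Validity and size of the bonus]\label{lem:cce}
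Condition on the history at the start of a stage $B$ of planned length $n$. Outside
an event of probability at most $2Ae^{-\iota}$, if $B$ is completed then
\begin{equation}\label{eq:valid}
\frac1n\sum_{l\in B}Q^l(a)\le\frac1n\sum_{l\in B}Y^l+b_B
\qquad\text{for every action }a .
\end{equation}
Moreover, every completed stage has $b_B\le8H\sqrt{A\iota/n}$.
\end{lemma}

The proof is in Appendix~\ref{app:cce}. This lemma is all that the next theorem
needs from the policy learner.

\subsubsection{Global Sample Complexity}
The following is \cite[Theorem~III.5]{source} with an explicit constant.

\begin{theorem}[Sample complexity for CCE]\label{thm:cce}
For every $K\ge1$ and $p\in(0,1)$, with probability at least $1-p$ the CCE gap of
$\bar\pi$ is at most $84\sqrt{S\Am T^5\iota/K}$. In particular, $\bar\pi$ is then
an $\epsilon$-approximate CCE if
\[
K\ge 84^2\,\frac{S\Am T^5\iota}{\epsilon^2}.
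\]
\end{theorem}

\emph{Proof sketch:}
By~\eqref{eq:valid}, no deviation earns more than $\Vb$. At the $m$th visit to a
pair, the excess of $\Vb$ over the value of $\bar\pi$ is at most an average of
excesses at the next step, plus $O(\sqrt{\Am T^3\iota/m})$. Each episode has total
weight at most $1+1/T$ in these averages, so the errors can be summed over all $T$
steps at the cost of a constant factor. Appendix~\ref{app:cce} gives the full
argument.\done

\section{CE Learning with Aggregate Feedback}\label{sec:ce}

\subsection{Algorithm Description}

Algorithm~4 of~\cite{source} uses the reduction of~\cite{blum,ito}. In each stage
the agent keeps one pair $(Z_j,M_j)$ for every action $j$, initialized as above,
and sets $q_j\propto e^{-\eta(Z_j+M_j)}$. Let $\pi$ be the distribution satisfying
$\pi=\sum_j\pi(j)q_j$. The agent draws $J\sim\pi$ and plays $I\sim q_J$, so $I$ has
law $\pi$. It updates $Z_J$, $M_J$ and the common total $\mathcal E$ as before,
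with $q_J(I)$ in the denominator of $x$. Each $M_j$ averages the vectors $f$ from
the visits with $J=j$.

The stages, the update~\eqref{eq:update} and the output policy are unchanged. The
parameters are now
\[
\iota=\log(64NS\Am^2TK^2/p),\qquad
\eta=\min\bigl\{H,\sqrt{AC_A/(nD)}\bigr\},\qquad \beta=2\eta G,
\]
with $C_A=\log A+\iota/4$. Again $R=\sqrt{2n\iota}$ if $A=1$, and otherwise
\begin{equation}\label{eq:Rce}
R=\frac{AC_A}{\eta}+2\eta\mathcal E+4\eta AG^2n+A\iota+2\sqrt{2An\iota}
+\sqrt{8n(A\log A+\iota)}+\sqrt{2n\iota}.
\end{equation}

\subsection{Theoretical Results}

\begin{lemma}[Validity and size of the CE bonus]\label{lem:ce}
Condition on the history at the start of a stage $B$ of planned length $n$, and let
$\pi^l$ be the distribution $\pi$ in episode $l\in B$. Outside an event of
probability at most $2Ae^{-\iota}$, if $B$ is completed then
\begin{equation}\label{eq:validce}
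\frac1n\sum_{l\in B}\sum_j\pi^l(j)\,Q^l(\phi(j))\le\frac1n\sum_{l\in B}Y^l+b_B
\end{equation}
for every map $\phi$ of the action set into itself. Moreover, every completed stage
has $b_B\le11HA\sqrt{\iota/n}$.
\end{lemma}

\begin{theorem}[Sample complexity for CE]\label{thm:ce}
For every $K\ge1$ and $p\in(0,1)$, with probability at least $1-p$ the CE gap of
$\bar\pi$ is at most $111\sqrt{S\Am^2T^5\iota/K}$. In particular, $\bar\pi$ is then
an $\epsilon$-approximate CE if $K\ge111^2S\Am^2T^5\iota/\epsilon^2$.
\end{theorem}

Both statements are proved in Appendix~\ref{app:ce}.

\section{Conclusion}\label{sec:end}

Both sample complexity theorems of~\cite{source} follow from the pathwise
inequality~\eqref{eq:path} and the recursion~\eqref{eq:rec} below. The argument
uses only the ranges of the forecasts and of the common stage coefficients, and the
fact that they are computed from the past. Any other rules with these properties
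have the same guarantees.

\appendices

\section{Proofs for Section~\ref{sec:cce}}\label{app:cce}

We use two standard tail bounds. Condition on the history at the start of a stage
$B$, which fixes $n$, $\eta$ and $\beta$. Whether $l\in B$ is determined by the
history in $\E_l$, and $|B|\le n$ whether or not the stage is completed. Let $X^l$
be determined by the end of episode $l$, and let $\tau>0$. Each of the following
inequalities fails with probability at most $e^{-\tau}$:
\begin{align}
\sum_{l\in B}X^l&\le\tau
&&\text{if }\E_le^{X^l}\le1\text{ for }l\in B;\label{eq:markov}\\
\sum_{l\in B}(X^l-\E_lX^l)&\le w\sqrt{n\tau/2}
&&\text{if the $X^l$ lie in a fixed interval of length }w.\label{eq:azuma}
\end{align}
The first is Markov's inequality for the supermartingale
$\exp\sum_{l\in B,\,l\le k}X^l$. The second is the Azuma--Hoeffding inequality,
which follows from the first and Hoeffding's lemma~\cite{hoeffding}.

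\subsection{Proof of Lemma~\ref{lem:cce}}

Fix an action $a$. We omit the episode index, and unmarked sums run over $l\in B$.
Put
\[
y=f(I)+g=1-Y/H,\qquad
\bar g(c)=\E_l[g\mid I=c],\qquad
\ell(a)=\E_lf(a)+\bar g(a).
\]
Given the past, $f$ depends only on the opponents' actions and is independent of
$I$. Hence $Q(a)-Y=H(y-\ell(a))$. This is at most $H$, so~\eqref{eq:valid} follows
once we show
\begin{equation}\label{eq:goal}
\sum\bigl(y-\ell(a)\bigr)\le R .
\end{equation}
If $A=1$, then $\ell(a)=\E_ly$, and~\eqref{eq:azuma} with $w=1$ and $\tau=\iota$
suffices. Assume $A\ge2$.

\head{Step 1: A pathwise inequality.}
The potential $\Phi=Z(a)+\eta^{-1}\log\sum_ce^{-\eta Z(c)}$ is nonnegative and
starts at $\eta^{-1}\log A$. Since $e^{-\eta Z}\propto\pi e^{\eta M}$, one visit
changes it by
\[
\Delta\Phi
=z(a)+\frac1\eta\log\frac{\ip{\pi}{e^{-\eta(z-M)}}}{\ip{\pi}{e^{\eta M}}}
\le z(a)-\ip{\pi}{z}+\eta\ip{\pi}{(z-M)^2}.
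\]
For the denominator we used Jensen's inequality. For the numerator we used
$\log u\le u-1$ and $e^v\le1+v+v^2$ for $v\le1$, which applies because
$\eta(M-z)\le\eta F\le1$. Now $\pi(I)x=g-\beta x\le G$ and $\beta=2\eta G$, so
\begin{align*}
\ip{\pi}{z}&=\ip{\pi}{f}+g-\beta x,\\
\eta\ip{\pi}{(z-M)^2}&\le2\eta\|f-M\|_\infty^2+2\eta\pi(I)x^2
\le2\eta\|f-M\|_\infty^2+\beta x .
\end{align*}
Substituting gives
\begin{equation}\label{eq:path}
y+\Delta\Phi\le2\eta\|f-M\|_\infty^2
+\underbrace{f(a)+f(I)-\ip{\pi}{f}}_{U}
+\underbrace{(\mathbf 1\{I=a\}+2\beta)\,x}_{W}.
\end{equation}

\head{Step 2: The two random terms.}
We have $U\in[-F,2F]$ and $\E_lU=\E_lf(a)$. By~\eqref{eq:azuma} with $\tau=\iota$,
\begin{equation}\label{eq:U}
\sum\bigl(U-\E_lf(a)\bigr)\le\frac{3F}2\sqrt{2n\iota}
\le\Bigl(1+\frac F2\Bigr)\sqrt{2n\iota}.
\end{equation}
For $W$ we use the argument of~\cite{neu}. Put $\theta=4\eta/(1+2\beta)$ and
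$u=\theta(\mathbf 1\{I=a\}+2\beta)g$, so that $0\le u\le4\eta G=2\beta$. By
convexity of $1/v$,
\[
\theta W=\frac{u}{\pi(I)+\beta}\le\frac{u}{\pi(I)+u/2}
\le\int_{\pi(I)}^{\pi(I)+u}\frac{dv}{v}=\log\Bigl(1+\frac{u}{\pi(I)}\Bigr).
\]
Therefore
\begin{equation}\label{eq:mgf}
\E_le^{\theta W}\le1+\sum_c\E_l[u\mid I=c]
\le\exp\bigl(\theta[\bar g(a)+2\beta AG]\bigr).
\end{equation}
Apply~\eqref{eq:markov} to $\theta[W-\bar g(a)-2\beta AG]$. Since
$1/\theta=1/(4\eta)+G$, this gives
\begin{equation}\label{eq:W}
\sum\bigl(W-\bar g(a)\bigr)\le4\eta AG^2n+\frac{\tau}{4\eta}+\tau .
\end{equation}
Sum~\eqref{eq:path} over the stage and use $\sum\Delta\Phi\ge-\eta^{-1}\log A$.
Inserting~\eqref{eq:U} and~\eqref{eq:W} with $\tau=\iota$ gives~\eqref{eq:goal},
with exactly the $R$ of~\eqref{eq:R}. We used two tail bounds for each action, so
the failure probability is at most $2Ae^{-\iota}$.

\head{Step 3: Size of the bonus.}
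The bound is immediate if $A=1$ or $n\le\iota$. Otherwise
$C_A\le5\iota/4\le2n\le nDH^2$, so $\eta=\sqrt{C_A/(nD)}$. As
$\mathcal E\le nF^2$ and $D\le4A$, the first three terms of~\eqref{eq:R} total at
most $C_A/\eta+\eta nD=2\sqrt{nDC_A}\le2\sqrt{5An\iota}$. Hence
$R\le(2\sqrt5+1+3/\sqrt2)\sqrt{An\iota}\le8\sqrt{An\iota}$.\done

\subsection{Proof of Theorem~\ref{thm:cce}}

Fix an agent. We assume~\eqref{eq:valid} for all completed stages, together with
the tail bounds invoked below. Step~4 adds up the failure probabilities.

\head{Step 1: Optimism.}
We claim that from position $(t,s,k)$ a deviating agent earns at most $\Vb_t^k(s)$
in expectation, even if it is told all indices drawn before the current step. Use
backward induction on $t$, starting from $t=T+1$. If $\Vb_t^k(s)=H$, there is
nothing to prove. Otherwise $B=B_t^k(s)$ exists, and $\Vb_t^k(s)$ equals the right
side of~\eqref{eq:valid}. The agent chooses its action independently of the new
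index $l\in B$, and its opponents play as in episode $l$. By the induction
hypothesis, choosing $a$ earns at most $|B|^{-1}\sum_{l\in B}Q^l(a)$. The claim now
follows from~\eqref{eq:valid}.

\head{Step 2: Comparison with the output policy.}
Let $V_t^k(s)$ be the agent's expected remaining reward from position $(t,s,k)$
when everyone follows $\bar\pi$, with $V_{T+1}^k=0$. The index only decreases, so
the function $V_t^k$ is determined by the training episodes before $k$. Define
\[
\delta_t^k=\max\bigl\{0,\ \Vb_t^k(s_t^k)-V_t^k(s_t^k)\bigr\}.
\]
(Following a correlated policy can be better than every deviation, so Step~1 does
not make the difference nonnegative.)

Consider a completed stage $B$ of length $n$ at $(t,s)$, and put
$X^l=r_t^l+V_{t+1}^l(s_{t+1}^l)\in[0,T]$. The function $V_{t+1}^l$ is fixed before
episode $l$, and a step of $\bar\pi$ with new index $l$ has the conditional law of
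the corresponding training step. So whenever $B_t^k(s)=B$,
\[
V_t^k(s)=\frac1n\sum_{l\in B}\E_lX^l
\ge\frac1n\sum_{l\in B}X^l-T\sqrt{\frac{\iota}{2n}},
\]
by one application of~\eqref{eq:azuma} to $B$. Subtract this
from~\eqref{eq:update}; the rewards cancel. With the bound on $b_B$, every episode
$k$ in the stage after $B$ satisfies
\begin{equation}\label{eq:rec}
\delta_t^k\le\frac1n\sum_{l\in B}\delta_{t+1}^l+9T\sqrt{\frac{\Am\iota}{n}} .
\end{equation}

\head{Step 3: Summation over visits.}
In~\eqref{eq:stages} the factor $\lambda_j(1+1/T)$ lies between $1+1/(2T)$ and
$1+1/T$. Since $n_j\ge T$ and $\max\{1,\lfloor v\rfloor\}\ge v/2$,
\[
\frac{n_j}{4T}\le n_{j+1}-n_j\le\frac{n_j}{T}.
\]
The lower bound telescopes to $n_1+\dots+n_{j-1}\le4Tn_j$. If the $m$th visit to a
pair lies in stage $j+1$, it follows that $m\le4Tn_j+n_j+n_{j+1}\le7Tn_j$. At this
visit the last term of~\eqref{eq:rec} is thus at most $24\sqrt{\Am T^3\iota/m}$. In
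the first stage the same quantity bounds $\delta_t^k$ itself, because $m\le T$ and
$\delta_t^k\le T$.

Now sum over $k$ with $t$ fixed. If state $s$ is visited $K_s$ times, the numbers
$m^{-1/2}$ total at most $\sum_s2\sqrt{K_s}\le2\sqrt{SK}$. Each episode $l$ lies in
one stage $B$ at step $t$, and the next stage has at most $(1+1/T)|B|$ visits. So
$\delta_{t+1}^l\ge0$ receives total weight at most $1+1/T$, and
\[
\sum_k\delta_t^k\le\Bigl(1+\frac1T\Bigr)\sum_k\delta_{t+1}^k
+48\sqrt{S\Am T^3\iota K}.
\]
Since $\delta_{T+1}^k=0$ and $\sum_{h=0}^{T-1}(1+1/T)^h\le(e-1)T$, we obtain
$\sum_k\delta_1^k\le83\sqrt{S\Am T^5\iota K}$.

\head{Step 4: The equilibrium gap.}
Given the episodes before $k$, the variable $\delta_1^k\in[0,T]$ has mean at least
$\E_{s\sim\rho}[\Vb_1^k(s)-V_1^k(s)]$. By Step~1 and the Azuma--Hoeffding
inequality over the $K$ episodes, the gain from any deviation is at most
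\[
\frac1K\sum_k\E_{s\sim\rho}\bigl[\Vb_1^k(s)-V_1^k(s)\bigr]
\le\frac1K\sum_k\delta_1^k+T\sqrt{\frac{\iota}{2K}}
\le84\sqrt{\frac{S\Am T^5\iota}{K}},
\]
except with a further probability $e^{-\iota}$. At most one stage has its first
visit at any given step of any given episode. For each agent, a stage contributes
failure probability at most $(2\Am+1)e^{-\iota}$. The total is therefore at most
$N[TK(2\Am+1)+1]e^{-\iota}\le4NTK\Am e^{-\iota}\le p$.\done

\section{Proofs for Section~\ref{sec:ce}}\label{app:ce}

\subsection{Proof of Lemma~\ref{lem:ce}}

The case $A=1$ is unchanged. Let $A\ge2$ and fix $\phi$. As in~\eqref{eq:goal}, it
suffices to show that $\sum\bigl(y-\sum_j\pi(j)\ell(\phi(j))\bigr)\le R$. Use the
potential
\[
\Phi=\sum_j\Bigl[Z_j(\phi(j))+\frac1\eta\log\sum_ce^{-\eta Z_j(c)}\Bigr],
\]
which is nonnegative and starts at $\eta^{-1}A\log A$. A visit changes only the
summand $j=J$. Given the past and $J$, the action $I$ has law $q_J$ and is
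independent of $f$. The extra conditioning on $J$ changes neither the law of $f$
nor the means $\bar g(c)$. Thus~\eqref{eq:path} holds with $(q_J,\phi(J))$ in place
of $(\pi,a)$, and so does~\eqref{eq:mgf} conditionally on $J$. Dividing by its
right side and averaging over $J$ shows that~\eqref{eq:markov} still applies, which
gives~\eqref{eq:W} with $a=\phi(J)$.

Take $\tau=A\iota$. The variable $U+\bar g(\phi(J))$ lies in $[-1,2]$, and its mean
under $\E_l$ is $\sum_j\pi(j)\ell(\phi(j))$. Apply~\eqref{eq:azuma} to it, and
sum~\eqref{eq:path} using~\eqref{eq:W}:
\[
\sum\Bigl(y-\sum_j\pi(j)\ell(\phi(j))\Bigr)
\le\frac{AC_A}{\eta}+2\eta\mathcal E+4\eta AG^2n+A\iota+\frac32\sqrt{2An\iota}
\le R .
\]
Over all $A^A$ maps, the failure probability is at most
$2(Ae^{-\iota})^A\le2Ae^{-\iota}$.

The size bound is immediate if $n\le A\iota$. Otherwise $AC_A\le2n\le nDH^2$, so
$\eta=\sqrt{AC_A/(nD)}$. The first three terms of~\eqref{eq:Rce} then total at most
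$2\sqrt{nDAC_A}\le2\sqrt5A\sqrt{n\iota}$. Using $A\ge2$ and $\log A\le\iota$ in the
other four terms gives
$R\le(2\sqrt5+1+2+\sqrt6+1)A\sqrt{n\iota}\le11A\sqrt{n\iota}$.\done

\subsection{Proof of Theorem~\ref{thm:ce}}

Follow the proof of Theorem~\ref{thm:cce}. In Step~1, given the new index $l$, the
recommendation has law $\pi^l$ and is independent of the opponents' actions. By the
induction hypothesis, an agent who applies $\phi$ to it earns at most the left side
of~\eqref{eq:validce}. So optimism holds for strategy modifications. Steps~2--4
apply with $\Am^2$ in place of $\Am$ under the square roots, and the constants
$9,24,48,83,84$ become $12,32,64,110,111$. The failure probability is again at most
$4NTK\Am e^{-\iota}\le p$.\done

\end{document}
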